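# A Counting Proof of the Error Bound for Natural Actor-Critic with Array-RQMC Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural actor-critic methods compute their update from a sampled Fisher matrix and a sampled policy gradient, so their accuracy depends on how the samples are generated. The main theorem of *Analysis of Natural Actor-Critic with Randomized Low-Discrepancy Sampling* treats $N$ parallel chains driven by Array-RQMC. It bounds the mean-squared error of the regularized update by a term of order $(\log N)^{2d}/N^2$ plus two bias terms. We give a short, elementary proof. After sorting, the chains in a given state receive consecutive points of a net, so their transitions can be counted directly. One linear identity then turns the counting error into the error of the update. The resulting bound holds for every realization of the point sets, and it lowers both bias constants from $16$ to $3$.

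## 1 Introduction

Policy-gradient methods in reinforcement learning improve a parameterized policy using simulated experience (Sutton et al., 1999). The natural policy gradient rescales the gradient by the inverse Fisher matrix (Kakade, 2001), and the natural actor-critic (NAC) obtains this direction from a linear system (Peters et al., 2005). With $N$ independent samples, the coefficients of the system have mean-squared error of order $1/N$.

Randomized quasi-Monte Carlo (RQMC) replaces independent inputs by evenly spread ones, and was applied to policy learning by Arnold et al. (2022). Array-RQMC adapts it to Markov chains by running $N$ copies and sorting them at each step (L'Ecuyer et al., 2008). Deterministic versions for discrete chains were studied by Lécot & Tuffin (2004) and El Haddad et al. (2008). Known mean-squared rates, each under its own regularity conditions, include $O(N^{-3/2})$ for one-dimensional chains (L'Ecuyer et al., 2008), $o(N^{-1})$ with Hilbert sorting (Gerber & Chopin, 2015), and $O(N^{-4/3})$ for one-dimensional Metropolis–Hastings (Du et al., 2026).

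The paper named in the abstract (Anonymous, n.d.) combines Array-RQMC with NAC on a finite Markov decision process. We call it the *source* and prefix its numbering with S. Its main result, Theorem S14, states that

$$
\mathbb E\|\widehat w-w_{\rm true}\|^2\le C_{\rm arqmc}\frac{(\log N)^{2d}}{N^2}+\frac{16\,C_\varepsilon}{\lambda_{\min}^2}+\frac{16\,\epsilon^2M_w^2}{\lambda_{\min}^2},\tag{1}
$$

in notation recalled below. The constant $C_{\rm arqmc}$ obtained there grows like $\epsilon^{-2}$ as the regularization parameter $\epsilon$ tends to zero.

The source's argument is the only one we know for (1). It first bounds the coefficient errors using Hardy–Krause variation and a variance theorem for scrambled nets (Lemma S12). It then separates a well-conditioned event from its complement, which it controls by Chebyshev's inequality. The first stage has a gap: the variance bound for an average over a whole net is applied to a single summand, whose variance does not decrease with $N$.

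### 1.1 Our Contribution

We prove (1) without using any result of the source. The proof consists of a linear identity (Lemma 1), a count of points in a box (Lemma 2) and a telescoping sum (Lemma 3). It needs no variation norm, variance theorem, conditioning or exceptional event. It is complete at Theorem 4. Section 4.3 adds two supplements: the leading constant can be made independent of $\epsilon$, and (1) also holds for the variants of the sampler that appear in the source.

The ingredients have precedents. The closest work concerns deterministic random walks, where rounding errors are telescoped as in Lemma 3 (Rabani et al., 1998; Shiraga et al., 2015, Theorem 3.2). In particular, Shiraga et al. (2013) obtain error $O(\log N/N)$ for reversible chains routed by the van der Corput sequence. Lemma 2 is a classical type of estimate (Niederreiter, 1992; see Kritzer et al., 2014, for consecutive terms of a sequence), which we prove in full. Separating a deterministic perturbation bound from the sampling analysis follows Pires & Szepesvári (2012). Our contribution is to recognize the sorted NAC sampler as such a rounding scheme and to derive (1) from that.

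## 2 Background

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, with transition probabilities $\mathbb P(s'|s,a)$, reward $r$, initial law $\mu$ and discount factor $\gamma\in[0,1)$. Fix a policy $\pi=\pi_\theta$ with $\theta\in\mathbb R^q$. Write $Q$ for its action-value function, $\psi=\nabla_\theta\log\pi_\theta$ for its score, and $P$ for the transition matrix it induces on $\mathcal S$.

Distributions are row vectors, and $(p\times\pi)(s,a)=p(s)\pi(a|s)$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1$ is the sum of absolute values. Put

$$
d^\pi=(1-\gamma)\sum_{j\ge0}\gamma^j\mu P^j,\qquad \nu=d^\pi\times\pi,\qquad G=\mathbb E_\nu[\psi\psi^\top],\qquad g=\mathbb E_\nu[\psi Q].
$$

In the source's normalization, $g$ is the policy gradient and $G^{-1}g$ is the natural gradient.

## 3 Natural Actor Critic

We use only the following of the source's standing assumptions.

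**Assumption 1.** The matrix $P$ is irreducible and aperiodic.

**Assumption 2.** We have $\|\psi\|\le C_\psi$, $|r|\le C_r$, and $G\succeq\lambda_{\min}I$ with $\lambda_{\min}>0$. In particular, $|Q|\le C_Q:=C_r/(1-\gamma)$.

For a critic $V_v:\mathcal S\to\mathbb R$, the Bellman error is $\varepsilon(s,a,s')=r(s,a)+\gamma V_v(s')-Q(s,a)$. With $(s,a)\sim\nu$ and $s'\sim\mathbb P(\cdot|s,a)$, set $g_\varepsilon=\mathbb E[\psi\varepsilon]$ and $C_\varepsilon=\|g_\varepsilon\|^2$. The actor block of the NAC system is

$$
Gw=\mathbb E\big[\psi\,(r+\gamma V_v(s')-V_v(s))\big].
$$

Since $\mathbb E[\psi\,|\,s]=0$, its right side equals $\mathbb E[\psi(Q+\varepsilon)]$. Its solution is therefore

$$
w_{\rm true}=G^{-1}(g+g_\varepsilon),
$$

which is the decomposition in Theorem S4. If $M_{\nabla_G}>0$ bounds $\|G^{-1}g\|$, then $\|w_{\rm true}\|\le M_w:=M_{\nabla_G}+\sqrt{C_\varepsilon}/\lambda_{\min}$.

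The estimator in (1) uses the exact $Q$ and depends on the samples only through their empirical distribution $\widehat\nu$ on $\mathcal S\times\mathcal A$:

$$
\widehat G=\mathbb E_{\widehat\nu}[\psi\psi^\top],\qquad \widehat g=\mathbb E_{\widehat\nu}[\psi Q],\qquad \widehat w=(\widehat G+\epsilon I)^{-1}\widehat g,\qquad \epsilon>0 .
$$

Let $W$ be a bound on $\|\widehat w\|$ valid for all $\widehat\nu$. Since $\widehat G\succeq0$, we may take $W=C_\psi C_Q/\epsilon$. Put $K=C_\psi(C_Q+C_\psi W)$.

**Lemma 1.** *For every probability distribution $\widehat\nu$,*

$$
\lambda_{\min}^2\|\widehat w-w_{\rm true}\|^2\le 3K^2\|\widehat\nu-\nu\|_1^2+3C_\varepsilon+3\epsilon^2M_w^2 .
$$

*Proof.* Subtracting $Gw_{\rm true}=g+g_\varepsilon$ from $(\widehat G+\epsilon I)\widehat w=\widehat g$ and rearranging gives

$$
(G+\epsilon I)(\widehat w-w_{\rm true})=(\mathbb E_{\widehat\nu}-\mathbb E_\nu)\big[\psi\,(Q-\psi^\top\widehat w)\big]-g_\varepsilon-\epsilon w_{\rm true}.
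$$

The left side has norm at least $\lambda_{\min}\|\widehat w-w_{\rm true}\|$. The terms on the right have norms at most $K\|\widehat\nu-\nu\|_1$, $\sqrt{C_\varepsilon}$ and $\epsilon M_w$. Now use $(x+y+z)^2\le3(x^2+y^2+z^2)$. $\square$

The left side of the identity involves the true Fisher matrix, so no case distinction on the conditioning of $\widehat G$ arises. It remains to bound $\|\widehat\nu-\nu\|_1$.

## 4 Natural Actor–Critic with Array-RQMC Sampling

### 4.1 Randomized Quasi Monte-Carlo

Fix integers $b\ge2$ and $t\ge0$, and let $N=b^m$ with $m\ge\max(t,1)$. A *box* in $[0,1)^d$ is a product of intervals. It is *$b$-adic* if each side has the form $[ib^{-k},(i+1)b^{-k})$ for integers $i,k\ge0$. A *$(t,k,d)$-net* is a family of $b^k$ points with exactly $b^t$ in each $b$-adic box of volume $b^{t-k}$.

Call a list $z_1,\dots,z_N$ *balanced* if, for each $t\le k\le m$, cutting it into successive runs of length $b^k$ yields $(t,k,d)$-nets. Both usual inputs of Array-RQMC are balanced.

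- The first $N$ terms of a $(t,d)$-sequence, such as the Sobol' sequence, are balanced by definition.
- So is a $(t,m,d+1)$-net sorted by its first coordinate, which is then dropped. Indeed, the points whose first coordinate lies in a given $b$-adic interval of length $b^{k-m}$ form exactly one run. The product of that interval with a $b$-adic box of volume $b^{t-k}$ has volume $b^{t-m}$, and so contains $b^t$ points.

Scrambling and digital shifts preserve nets and sequences with probability one (Owen, 1995; Matoušek, 1998). Theorem 4 needs nothing else about the randomization.

Let $(s_{i,j},a_{i,j})$ be the state and action of chain $i$ at step $j$. Let $p_j$ be the empirical distribution of the $N$ states at step $j$, and $\nu_j$ that of the $N$ pairs. We pool $T$ steps as $\widehat\nu=\sum_{j<T}\omega_j\nu_j$, with fixed weights $\omega_j\ge0$ summing to one. This includes a single step and the plain time average.

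**Assumption 3.** The samples are generated as follows.

(a) **Inversion.** A chain in state $s$ that receives $z=(\xi,u)\in[0,1)^d$ takes the action $a=\Gamma(s,\xi)$ and moves to $s'=\Lambda(s,a,u)$, where $\Gamma$ and $\Lambda$ are inverse-CDF maps. Thus, for each $s$, the cube splits into finitely many boxes on which $(a,s')$ is constant. The boxes giving $(a,s')$ have total volume $\pi(a|s)\mathbb P(s'|s,a)$.

(b) **Sorting.** At each step the chains are sorted by state, so that equal states are adjacent. The chain of rank $i$ receives the $i$-th point of that step's balanced list.

(c) **Target.** The initial states are drawn from a law $\rho$ by inversion from one more balanced list, or else are arbitrary, with $\rho=p_0$. In either case, $\|\sum_j\omega_j\rho P^j-d^\pi\|_1\le2/N$.

Let $L$ be the total number of boxes in the partitions in (a) and in the initial draw.

**Remark 1.** Part (a) is the setting of Lemma S12. Part (b) is the standard Array-RQMC pairing. A coordinate used to sort the points is not reused as an input, since the assigned inputs would then fail to be uniform, contrary to equation (S26).

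Part (c) expresses the source's premise that the samples come from $d^\pi\times\pi$. The source treats the simulated chain as stationary with law $d^\pi$. In that case the norm in (c) is zero for $\rho=d^\pi$, and (c) holds for any initial array once $O(\log N)$ steps are discarded. When $d^\pi$ is not invariant under $P$, (c) holds with $\rho=\mu$, $\omega_j\propto\gamma^j$ and $\gamma^T\le1/N$.

### 4.2 Array-RQMC Analysis

We first count how often consecutive points fall in a box.

**Lemma 2.** *For a balanced list, an interval $\mathcal I\subseteq\{1,\dots,N\}$ and a box $B$,*

$$
\big|\#\{i\in\mathcal I:z_i\in B\}-|\mathcal I|\operatorname{vol}(B)\big|\le\Delta:=3b^t(2bm)^d .
$$

*Proof.* Suppose first that $B$ is $b$-adic of volume $b^{-k}$. If $k+t\le m$, each run of length $b^{k+t}$ has exactly $b^t$ points in $B$. Runs contained in $\mathcal I$ therefore contribute no error, and the at most two partial runs contribute at most $b^t$ each. If $k+t>m$, then $B$ lies in a $b$-adic box of volume $b^{t-m}$, so both terms are in $[0,b^t]$. In both cases the error is at most $2b^t$.

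A half-open interval with endpoints in $N^{-1}\mathbb Z$ is the disjoint union of its maximal $b$-adic subintervals. There are at most $2b$ of each length, and at most $2bm$ in all. Hence a product of such intervals has error at most $2b^t(2bm)^d$.

Finally, any box lies between two such products whose volumes are within $2d/N$ of its own. This adds at most $2d\le(2bm)^d$ to the error. $\square$

To follow these errors through time, let $\tau_k$ be the $\ell^1$ operator norm of $x\mapsto xP^k$ on vectors whose entries sum to zero, and put $\kappa=\sum_{k<T}\tau_k$. Always $\kappa\le T$. Under Assumption 1 the rows of $P^k$ converge geometrically to a common limit (Levin et al., 2009, Theorem 4.9), so $\kappa$ is bounded independently of $T$. This is our only use of ergodicity.

**Lemma 3.** *Under Assumption 3,*

$$
\|\widehat\nu-\nu\|_1\le C_\nu\frac{(\log N)^d}{N},\qquad C_\nu=3(2+\kappa)Lb^t\Big(\frac{2b}{\log b}\Big)^d .
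$$

*Proof.* Put $\delta=L\Delta/N$. The $Np_j(s)$ chains in state $s$ occupy an interval of ranks. By Lemma 2, the number of them whose point lies in a box $B$ is within $\Delta$ of $Np_j(s)\operatorname{vol}(B)$. Summing over states and their boxes shows that the empirical distribution of the triples $(s_{i,j},a_{i,j},s_{i,j+1})$ is within $\delta$ of $p_j(s)\pi(a|s)\mathbb P(s'|s,a)$ in $\ell^1$. Taking marginals, and counting the initial draw in the same way, we get

$$
\|\nu_j-p_j\times\pi\|_1\le\delta,\qquad\|p_{j+1}-p_jP\|_1\le\delta,\qquad\|p_0-\rho\|_1\le\delta.\tag{2}
$$

In the telescoping sum

$$
p_j-\rho P^j=(p_0-\rho)P^j+\sum_{k=1}^{j}(p_k-p_{k-1}P)P^{j-k},
$$

each vector in parentheses has entries summing to zero. Thus $\|p_j-\rho P^j\|_1\le\kappa\delta$ for $j<T$, and so $\|\nu_j-(\rho P^j)\times\pi\|_1\le(1+\kappa)\delta$. Averaging with the weights $\omega_j$ and using (c) gives

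$$
\|\widehat\nu-\nu\|_1\le(1+\kappa)\delta+2/N\le(2+\kappa)\delta .
$$

Substitute $m=\log N/\log b$. $\square$

**Theorem 4.** *Under Assumptions 1–3, for every $\epsilon>0$ and every choice of balanced lists,*

$$
\|\widehat w-w_{\rm true}\|^2\le\frac{3K^2C_\nu^2}{\lambda_{\min}^2}\,\frac{(\log N)^{2d}}{N^2}+\frac{3\,C_\varepsilon}{\lambda_{\min}^2}+\frac{3\,\epsilon^2M_w^2}{\lambda_{\min}^2}.
$$

*In particular, (1) holds with a constant independent of $N$ and $T$.*

*Proof.* Insert Lemma 3 into Lemma 1. Taking expectations gives (1). $\square$

The three terms are the sampling error, the critic's bias and the regularization bias. With $W=C_\psi C_Q/\epsilon$, the leading constant has the same order $\epsilon^{-2}$ as in the source. The conclusion of Lemma S12 also follows, because

$$
\|\widehat G-G\|\le C_\psi^2\|\widehat\nu-\nu\|_1,\qquad \|\widehat g-g\|\le C_\psi C_Q\|\widehat\nu-\nu\|_1 .
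$$

**Remark 2.** The source's algorithm draws the action and then the next state, as we do. The proof of Lemma S12 instead draws $(s',a')$ from $(s,a)$. For that order, regard the pair as the state, including for sorting. The proof of Lemma 3 then applies to the chain of pairs, whose $k$-th coefficient is at most $\tau_{k-1}$ for $k\ge1$.

**Remark 3.** Replacing $g_\varepsilon$ by $0$ bounds the distance to the natural gradient $G^{-1}g$, with bias $3\epsilon^2M_{\nabla_G}^2/\lambda_{\min}^2$. This is the corrected form of Theorem S13, where a superfluous factor $G^{-1}$ in the proof produces $\lambda_{\min}^{-4}$. That power cannot hold in general. Rescaling the parameter so that $\psi\mapsto c\psi$, with $\epsilon\mapsto c^2\epsilon$, multiplies the squared error by $c^{-2}$ but the printed bias by $c^{-6}$.

### 4.3 Regularization and Variants of the Sampler

The dependence of $K$ on $\epsilon$ can be removed by a classical property of weighted least squares (Ben-Tal & Teboulle, 1990).

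**Lemma 5.** *The bound $W$ can be chosen to depend only on $\psi$ and $Q$.*

*Proof.* Let $X$ have the rows $\psi(s,a)^\top$, followed by those of $I_q$. Let $y$ list the values $Q(s,a)$, followed by $q$ zeros. Let $\Omega$ be diagonal, with entries $\widehat\nu(s,a)$ followed by $q$ copies of $\epsilon$. Then $X^\top\Omega X\,\widehat w=X^\top\Omega y$. Cramer's rule and the Cauchy–Binet formula give

$$
\widehat w=\frac{\sum_R c_R\,X_R^{-1}y_R}{\sum_R c_R},\qquad c_R=(\det X_R)^2\prod_{i\in R}\Omega_{ii}\ge0,
$$

where $R$ ranges over the sets of $q$ rows with $\det X_R\ne0$. Take $W=\max_R\|X_R^{-1}y_R\|$. $\square$

The source does not describe its sampler in the same way throughout. The following variants cover the differences.

1. The initial states are independent draws from $\rho$.
2. The actions are drawn with independent random numbers, as its Algorithm 1 permits.
3. The chains are sorted by an arbitrary function $h$ of the state, with ties broken uniformly at random. Constant $h$ gives the exchangeable assignment of its condition 5.b.

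The rate in Lemma 3 can fail for these variants. For example, with one state and independent actions, $\widehat g$ is an ordinary Monte Carlo average. Inequality (1) nevertheless survives, because its constant may depend on $\epsilon$.

**Corollary 6.** *Modify Assumption 3 by any combination of variants 1–3, using fresh independent randomness at each step. Then (1) holds with $C_{\rm arqmc}=O(\epsilon^{-2})$, independently of $N$ and $T$.*

*Proof.* Condition on the past and on the current list. The $n$ chains in state $s$ occupy a uniformly random $n$-subset of an interval $\mathcal I$ of ranks, namely the ranks with sort value $h(s)$. The number of them whose point lies in a box $B$ is hypergeometric. Its variance is at most $N/4$. Its mean is $(n/|\mathcal I|)\,\#\{i\in\mathcal I:z_i\in B\}$, which is within $\Delta$ of $n\operatorname{vol}(B)$ by Lemma 2.

With independent actions, apply this to the boxes on which $\Lambda(s,a,\cdot)$ is constant. Keeping only the chains that choose $a$ thins the count binomially, which adds at most $\sqrt N/2$ to its root-mean-square error. Independent initial states also give binomial counts.

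Hence the three norms in (2) have root mean square $O((\Delta+\sqrt N)/N)=O(N^{-1/2})$. The same telescoping sum, with Minkowski's inequality, gives $\mathbb E\|\widehat\nu-\nu\|_1^2\le C/N$ for some $C$ independent of $N$, $T$ and $\epsilon$. Apply Lemma 1 with $W$ from Lemma 5, and use the arithmetic–geometric mean inequality

$$
\frac{K^2C}{N}\le\frac{K^4C^2}{4\epsilon^2M_w^2N^2}+\epsilon^2M_w^2 .
$$

Since $\log N\ge\log2$, this proves (1), with bias constants $3$ and $6$. $\square$

The last step applies equally to independent sampling. Thus (1), with a constant of order $\epsilon^{-2}$, does not by itself separate Array-RQMC from Monte Carlo. Theorem 4 with Lemma 5 does: for $\epsilon\le1/N$, the squared distance from $\widehat w$ to the natural gradient is $O((\log N)^{2d}/N^2)$.

## 5 Conclusion

On a finite Markov decision process, sorted low-discrepancy sampling reproduces each expected one-step transition count up to $O((\log N)^d)$. Ergodicity keeps these errors from accumulating, and a linear identity carries them to the regularized update. This proves the Array-RQMC error bound for natural actor-critic, for every realization and with smaller bias constants. Like the source's theorem, the argument is limited to finite state and action spaces, since its constant grows with the number of boxes.

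## References

Anonymous. Analysis of natural actor-critic with randomized low-discrepancy sampling. Manuscript, n.d.

S. M. R. Arnold, P. L'Ecuyer, L. Chen, Y.-F. Chen, and F. Sha. Policy learning and evaluation with randomized quasi-Monte Carlo. In *AISTATS*, pp. 1041–1061, 2022.

A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139:165–170, 1990.

J. Du, J. Dick, Z. Pan, and H. Zhu. Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431, 2026.

R. El Haddad, C. Lécot, and P. L'Ecuyer. Quasi-Monte Carlo simulation of discrete-time Markov chains on multidimensional state spaces. In *Monte Carlo and Quasi-Monte Carlo Methods 2006*. Springer, 2008.

M. Gerber and N. Chopin. Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society B*, 77(3):509–579, 2015.

S. Kakade. A natural policy gradient. In *Advances in Neural Information Processing Systems 14*, 2001.

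P. Kritzer, G. Larcher, and F. Pillichshammer. Discrepancy estimates for index-transformed uniformly distributed sequences. arXiv:1407.8287, 2014.

C. Lécot and B. Tuffin. Quasi-Monte Carlo methods for estimating transient measures of discrete time Markov chains. In *Monte Carlo and Quasi-Monte Carlo Methods 2002*. Springer, 2004.

P. L'Ecuyer, C. Lécot, and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56(4):958–975, 2008.

D. A. Levin, Y. Peres, and E. L. Wilmer. *Markov Chains and Mixing Times*. American Mathematical Society, 2009.

J. Matoušek. On the $L_2$-discrepancy for anchored boxes. *Journal of Complexity*, 14(4):527–556, 1998.

H. Niederreiter. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.

A. B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, pp. 299–317. Springer, 1995.

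J. Peters, S. Vijayakumar, and S. Schaal. Natural actor-critic. In *ECML*, pp. 280–291, 2005.

B. Á. Pires and C. Szepesvári. Statistical linear estimation with penalized estimators: an application to reinforcement learning. In *ICML*, 2012. arXiv:1206.6444.

Y. Rabani, A. Sinclair, and R. Wanka. Local divergence of Markov chains and the analysis of iterative load-balancing schemes. In *FOCS*, 1998.

T. Shiraga, Y. Yamauchi, S. Kijima, and M. Yamashita. Deterministic random walks for rapidly mixing chains. arXiv:1311.3749, 2013.

T. Shiraga, Y. Yamauchi, S. Kijima, and M. Yamashita. Total variation discrepancy of deterministic random walks for ergodic Markov chains. arXiv:1508.03458, 2015.

R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. In *Advances in Neural Information Processing Systems 12*, 1999.
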